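\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sketching Graph Cuts:\\ Leading Constants and the Ramanujan Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the space lower bounds of Carlson, Kolla, Srivastava and Trevisan \cite{ckst} for cut and spectral sketches. For $n^{-1/2}\ll\eps\ll1$, storing all cuts of an $n$-vertex graph within a factor $1\pm\eps$ takes at least $(\frac{\pi}{2\ee^2}-o(1))\,n\lg(n\eps^2)/\eps^2$ bits. For $\eps=n^{-o(1)}$ this raises the leading constant from $1/2304$ to $0.212$. In that range we also raise the spectral constant from $1/500$ to $1/2$, which is optimal for random regular graphs. The latter bound comes from an Alon--Boppana theorem for large families of graphs. It yields a sharp threshold for every fixed $d\ge3$: a spectral sketch of a random $d$-regular graph needs $\Omega(n\log n)$ bits if $\eps<2\sqrt{d-1}/d$, and no bits if $\eps>2\sqrt{d-1}/d$.
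\end{abstract}

\section{Introduction}
Let $L_G$ be the Laplacian of a graph $G$ on $n$ vertices. A spectral sparsifier \cite{st04} is a weighted graph whose quadratic form is within a factor $1\pm\eps$ of $x^TL_Gx$ for all real $x$. A cut sparsifier \cite{bk96} needs to be accurate only on sign vectors. Batson, Spielman and Srivastava \cite{bss} proved that $4n/\eps^2$ edges always suffice. If $G$ is unweighted and $\eps=n^{-o(1)}$, their sparsifier fits in $(4+o(1))\,n\lg n/\eps^2$ bits.\footnote{A set of $n^{1+o(1)}$ edges takes $(1+o(1))\lg n$ bits per edge. Weights below a small inverse polynomial can be dropped, and the others rounded to powers of $1+\eps/\lg n$, at $o(\lg n)$ bits each.} We are interested in how much an arbitrary data structure can save, a question raised in \cite{andoni}. We use the model of \cite{ckst}.

\begin{definition}
A function $f$ is an {\em $\eps$-spectral sketch} of $G$ if
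$$(1-\eps)\,x^TL_Gx\le f(x)\le(1+\eps)\,x^TL_Gx$$
for all $x\in\R^n$, and an {\em $\eps$-cut sketch} if this holds for all $x\in\{-1,1\}^n$. It has {\em additive error} $\lambda$ if $|f(x)-x^TL_Gx|\le\lambda\|x\|^2$ for all $x\in\R^n$. A {\em scheme} assigns to each graph a bit string, which determines a function $f$. Its {\em size} is the length of the longest string.
\end{definition}

For $\eps=\omega(n^{-1/4})$, Carlson, Kolla, Srivastava and Trevisan \cite{ckst} give the lower bounds $(1-o(1))\frac{n\lg n}{2304\eps^2}$ for cut sketches and $(1-o(1))\frac{n\lg n}{500\eps^2}$ for spectral sketches. These have the right order of growth, so what remains is the leading constant. For $\omega(n^{-1/2})\le\eps\le1/4$ we prove that cut sketches need
$$(1-o(1))\Big(\frac{\pi}{2\ee^2\eps^2}-2\Big)\,n\lg(n\eps^2)$$
bits (Theorem \ref{thm:cut}). As $\eps\to0$, this gains a factor of more than $244$ throughout the range of \cite{ckst}, and more than $489$ when $\eps=n^{-o(1)}$. For $n^{-o(1)}\le\eps\le1/2$ we prove that spectral sketches need
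$$(1-o(1))\Big(\frac1{2\eps^2}-1\Big)\,n\lg n$$
bits (Theorem \ref{thm:spec}).

We do not determine the worst-case constants: the remaining gaps to the sparsifier bound above are factors of about $19$ and $8$. We do settle the spectral problem on random regular graphs, which are the hard instances of \cite{ckst}. Theorems \ref{thm:spec} and \ref{thm:upper} give the following for schemes that succeed on most $d$-regular graphs, as $n\to\infty$ through even values.
\begin{enumerate}
\item For each fixed $d\ge3$, the optimal size of an $\eps$-spectral sketch falls from $\Theta(n\log n)$ to zero as $\eps$ crosses $2\sqrt{d-1}/d$.
\item For fixed integers $d\ge3$ and $2\le k\le d$, the optimal size at additive error $2\sqrt{k-1}+\eta$, with $\eta>0$ small, is $(d-k+O_k(\eta)+o(1))\frac n2\lg n$.
\item For $0<c<2$ and large fixed $d$, the optimal size of a $c/\sqrt d$-spectral sketch is $(1-c^2/4+o_d(1))\frac{dn}2\lg n$.
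\end{enumerate}

\subsection{Related Work}
The first lower bound for sketches of all cuts was the $\Omega(n/\eps^2)$ bound of \cite{andoni}. The bound of \cite{ckst} was extended to mixed additive and multiplicative error in \cite{fkm}. Liu, Nguyen, Singer and Woodruff \cite{lnsw} recently proved that streaming algorithms which output an approximate maximum cut need $\Omega(n\log(n\eps^2)/\eps^2)$ bits for $\eps=\omega(n^{-1/2})$. Their argument also applies to cut sketches. The range and order of growth in Theorem \ref{thm:cut} should therefore be credited to them; their constant is not optimized and is far smaller than that of \cite{ckst}.

Srivastava and Trevisan \cite{st18} proved an Alon--Boppana type bound on the number of edges of a weighted sparsifier. Such bounds do not constrain general sketches, because their hard instance is the complete graph, which is trivial to store.

\subsection{Techniques}
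The argument of \cite{ckst} compares two graphs with a common sketch and shows that they share many edges. We instead study the whole family of graphs with a given sketch. The difference is already visible for the family of all $k$-regular graphs with $k$ large. Two typical members are at distance about $2\sqrt{2k}$ in operator norm, whereas a sharp result requires a pair at distance about $4\sqrt k$.

To find such a pair in an arbitrary large family, we draw a random member and keep the edges that are hard to predict. On these edges we build a layered test vector, as in the proofs of the Alon--Boppana bound by Nilli \cite{nilli} and Hoory \cite{hoory}. The new step is to show that the law of this vector hardly changes when its odd layers are negated. One vector then has a large positive Rayleigh quotient in one member and a large negative one in another. The entropy calculation is similar in spirit to those for random regular graphs in \cite{bs}.

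For cuts we change the hard instance. We use an unbalanced bipartite graph in which each neighborhood on the large side encodes a Gaussian vector as an average of codewords, in the manner of sparse regression codes \cite{vst}. Codewords are chosen by rejection sampling, as in \cite{hjmr}. Following \cite{andoni,lnsw}, we query cuts that are fixed on one side and free on the other. A sketch then compresses a Gaussian source, and a volume form of Shannon's lower bound \cite{shannon} applies.

\subsection{Notation and Organization}
We write $\lg$ for the base two logarithm and measure entropy $H$ and mutual information $I$ in nats. The set of simple $d$-regular graphs on $[n]$ is $G_{n,d}$, with $dn$ even. Asymptotics are for $n\to\infty$; in particular $o(d)$ means $d\cdot o(1)$ even when $d$ is constant. Section 2 treats spectral sketches and Section 3 treats cut sketches. They can be read independently.

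\section{Lower Bound for Spectral Sketches}
\begin{theorem}\label{thm:spec}
Let $3\le d\le n^{o(1)}$ and $\eps\ge2/d$. Suppose a scheme gives an $\eps$-spectral sketch to at least half of the graphs in $G_{n,d}$, or achieves additive error $\eps d$ on at least half of them. Then its size is at least
$$\Big(d-1-\frac{\eps^2d^2}4-o(d)\Big)\frac{n\lg n}2.$$
Consequently, for $n^{-o(1)}\le\eps\le1/2$, every $\eps$-spectral sketching scheme has size at least $(1-o(1))(\frac1{2\eps^2}-1)\,n\lg n$.
\end{theorem}

Fix $\delta\in(0,1)$ and an integer $\ell\ge1$, on which implicit constants may depend. Passing to subsequences, we may assume that either $d$ is constant or $d\to\infty$. A vertex is {\em bad} if its ball of radius $\ell$ does not induce a tree. A graph is {\em treelike} if it has at most $\sqrt n$ bad vertices. The theorem rests on the next lemma.

\begin{lemma}[Alon--Boppana for Families]\label{lem:ab}
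Let $2+\delta d\le k\le d$, and let $\F\subseteq G_{n,d}$ be a family of treelike graphs with $\ln|\F|\ge(k+2\delta d)\frac n2\ln n$. There are jointly distributed random $G,G'\in\F$ and $x\in\R^n$ such that $\E\|x\|^2\le\ell+1$ and
$$\min\{\E\,x^TA_Gx,\ -\E\,x^TA_{G'}x\}\ge(2-o(1))\,\ell\,\delta^{1/(2\ell)}\sqrt{k-1}.$$
\end{lemma}

We begin by constructing the layers of the test vector.

\paragraph{Unpredictable edges.}
Let $G$ be uniform in $\F$, with adjacency matrix $A$. Order the pairs $e$ of vertices, and let $A_{<e}$ denote the entries preceding $e$. Put $\tau=n^{-\delta}$ and
$$a_e=\Pr[A_e=1\mid A_{<e}],\qquad X_e=A_e\one[a_e\le\tau],\qquad p_e=\Pr[X_e=1\mid A_{<e}]\le\tau.$$
We regard $X$ both as a subgraph of $G$ and as a symmetric matrix. A bit with mean $a$ has entropy at most $a\ln(\ee/a)$. This is always at most $a\ln n+1/n$, and it is at most $a(\delta\ln n+1)$ when $a>\tau$. By the chain rule,
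$$\ln|\F|\le\E\sum_eX_e\cdot\ln n+\frac n2+\frac{dn}2(\delta\ln n+1).$$
So for large $n$, the average degree $\kappa$ of $X$ satisfies $\E\kappa\ge k$.

Let $X^{(t)}_{uv}$ count the non-backtracking walks of length $t$ from $u$ to $v$ in $X$, and let $N_t=X^{(t)}\one$. Note that $N_t(v)\le d^t$. Alon, Hoory and Linial \cite{ahl} showed that a graph with $m'$ edges, minimum degree at least $2$ and average degree $\kappa'$ has at least $2m'(\kappa'-1)^{t-1}$ such walks, for $t\ge1$. Deleting a vertex of degree at most one never decreases $|E|-|V|$. Hence, if $\kappa>2$, the $2$-core of $X$ has $2m'\ge n(\kappa-2)$ and $\kappa'\ge\kappa$. By Jensen's inequality,
\begin{equation}\label{eq:walks}
\E\|N_t\|_1\ge n\,\E\big[(\kappa-2)_+(\kappa-1)^{t-1}\big]\ge n(k-2)(k-1)^{t-1}\ge\delta n(k-1)^t.
\end{equation}

\paragraph{A sparse signed forest.}
Let $\gamma=1/\ln n$ if $d$ is constant, and $\gamma=d^{-2\ell-2}$ if $d\to\infty$. In both cases $\gamma=n^{-o(1)}$ and $\gamma d^{2\ell+1}=o(1)$. Independently of $G$ and of the other vertices, make each vertex a root of sign $+1$ with probability $\gamma$, a root of sign $-1$ with probability $\gamma$, and otherwise not a root. A root is {\em clean} if it is not bad and no other root is within distance $2\ell+1$ of it in $G$. The expected number of roots that are not clean is $o(\gamma n)$.

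For $0\le t\le\ell$, set $x_t(v)=s$ if $v$ is at distance $t$ in $X$ from a clean root of sign $s$, and $x_t(v)=0$ otherwise. Let $V_t$ be the support of $x_t$ and let $U=\bigcup_tV_t$. The subgraph {\em of $G$} induced on $U$ is a forest $T\subseteq X$. Every vertex of $V_{t+1}$ is joined to one parent in $V_t$, of the same sign, and $T$ has no other edges.

Let $\chi_t^s$ be the indicator vector of $\{v:x_t(v)=s\}$. Let $y_t^s$ be $X^{(t)}$ applied to the indicator vector of all roots of sign $s$. Only roots that are not clean contribute to the difference of these vectors. So, with $m_t=\gamma nd^t$,
\begin{equation}\label{eq:y}
\chi_t^s\le y_t^s,\qquad\E[y_t^s\mid A]=\gamma N_t\le\gamma d^t\one,\qquad\E\|y_t^s-\chi_t^s\|_1=o(m_t).
\end{equation}
Since $k-1\ge\delta d$, it follows from \eqref{eq:walks} and \eqref{eq:y} that $n_t:=\E|V_t|$ satisfies
\begin{equation}\label{eq:nt}
n_t=\Theta(m_t),\qquad n_\ell/n_0\ge(1-o(1))\,\delta(k-1)^\ell.
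\end{equation}

\begin{lemma}[Sign Reversal]\label{lem:flip}
Two copies $(G,x_0,\dots,x_\ell)$ and $(G',x_0',\dots,x_\ell')$ of this experiment can be coupled so that $\E\|x_t-(-1)^tx_t'\|_1=o(m_t)$ for every $t\le\ell$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ab}, given Lemma \ref{lem:flip}]
Let $W_t=\{v\in V_t:x_t(v)=(-1)^tx_t'(v)\}$, a subset of $V_t\cap V_t'$. Let $x$ equal $x_t/\sqrt{n_t}$ on each $W_t$ and zero elsewhere. Then $\E\|x\|^2\le\ell+1$.

At least $|W_{t+1}|-d|V_t\setminus W_t|$ edges of $T$ join $W_t$ to $W_{t+1}$, and this quantity has expectation $(1-o(1))n_{t+1}$. Each such edge contributes $2/\sqrt{n_tn_{t+1}}$ to $x^TA_Gx$, and $G$ has no other edges inside the support of $x$. By the AM--GM inequality,
$$\E\,x^TA_Gx\ge(2-o(1))\sum_{t<\ell}\sqrt{n_{t+1}/n_t}\ge(2-o(1))\,\ell\,(n_\ell/n_0)^{1/(2\ell)}.$$
Now apply \eqref{eq:nt}. The same count holds in $G'$, where $x$ has opposite signs at the two ends of every edge inside its support.
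\end{proof}

The proof of Lemma \ref{lem:flip} uses two tools. The first says that a little side information has little effect on the conditional edge probabilities. Write $\psi(q,p)=q\ln(q/p)-q+p\ge0$.

\begin{lemma}\label{lem:info}
For finitely valued random variables $Z,Y$, let $p_e'=\Pr[X_e=1\mid A_{<e},Z]$ and $q_e=\Pr[X_e=1\mid A_{<e},Z,Y]$. Then $\E\sum_e\psi(q_e,p_e')\le H(Y)$. Moreover, for every random set $J$ of pairs,
$$\E\sum_{e\in J}|q_e-p_e'|\le\Big(2H(Y)\;\E\sum_{e\in J}(q_e+p_e')\Big)^{1/2}.$$
\end{lemma}
\begin{proof}
The relative entropy between bits with means $q$ and $p$ is $\psi(q,p)+\psi(1-q,1-p)$. Since $X_e$ is determined by $A_e$ and $A_{<e}$,
$$\E\sum_e\psi(q_e,p_e')\le\sum_eI(A_e;Y\mid A_{<e},Z)=I(A;Y\mid Z)\le H(Y).$$
The inequality $\ln u\le u-1$ at $u=\sqrt{p/q}$ gives $\psi(q,p)\ge(\sqrt q-\sqrt p)^2$. The second claim follows by Cauchy--Schwarz.
\end{proof}

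The second tool is a multivariate form of the Poisson approximation for dependent events \cite{freedman}.

\begin{lemma}\label{lem:poisson}
Let $\xi_1,\xi_2,\dots$ be finitely many bits adapted to a filtration, with conditional means $q_i$. Give each index a deterministic label $c(i)$ from a finite set, and fix a number $\lambda_c\ge0$ for each label. The bits can be coupled with independent Poisson variables $\Pi_c$ of means $\lambda_c$ so that
$$\E\sum_c\Big|\Pi_c-\sum_{c(i)=c}\xi_i\Big|\le\E\sum_c\Big|\lambda_c-\sum_{c(i)=c}q_i\Big|+\E\sum_iq_i^2.$$
\end{lemma}
\begin{proof}
Give label $c$ a budget of $\lambda_c$. At step $i$ spend $r_i$, the smaller of $q_i$ and the remaining budget of $c(i)$. Under the monotone coupling, a bit and a Poisson variable, both of mean $q$, have expected distance $2(\ee^{-q}-1+q)\le q^2$. Using $\xi_i$ and fresh randomness, we can therefore draw $\eta_i$ which, given the past, is Poisson with mean $r_i$ and has expected distance at most $q_i^2+q_i-r_i$ from $\xi_i$. At the end, spend what is left of each budget on one further Poisson variable. Let $\Pi_c$ be the total drawn for label $c$.

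For each $c$, the sum of the $q_i-r_i$ and the leftover budget equals $|\lambda_c-\sum_{c(i)=c}q_i|$. This gives the error bound. For $z_c\in(0,1]$, the partial products of the factors $z_{c(i)}^{\eta_i}\exp(r_i(1-z_{c(i)}))$, including the final draws, form a martingale. Hence $\E\prod_cz_c^{\Pi_c}=\prod_c\exp(\lambda_c(z_c-1))$, which identifies the joint law.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flip} for constant $d$]
Here $m_t=\Theta(\gamma n)$ for all $t$. Let $S=(V_0,\dots,V_\ell)$, and let $\sigma\in\{-1,1\}^U$ record the signs. We show that $\sigma$ has nearly maximal entropy given $S$. Note that given both $A$ and $S$, the trees of $T$ have independent uniform signs.

Each vertex lies in $U$ with probability $O(\gamma)$, so $H(S)=O(\gamma n\ln(1/\gamma))=o(\gamma n\ln n)$. Let $q_e=\Pr[X_e=1\mid A_{<e},S]$, and let $J$ be the set of pairs $e\subseteq U$ with $q_e\le\sqrt\tau$. If $q_e>\sqrt\tau$ then $\psi(q_e,p_e)\ge q_e(\frac\delta2\ln n-1)$. Lemma \ref{lem:info}, with constant $Z$ and $Y=S$, gives
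$$\E|E(T)\setminus J|\le\E\sum_eq_e\one[q_e>\sqrt\tau]=o(\gamma n).$$

Condition on $S$. For $z\in\{-1,1\}^U$ define, with $0^0=1$,
$$\Phi(A,z)=\prod_{e=uv\in J}(1+z_uz_v)^{X_e}\exp(-q_ez_uz_v).$$
Whether $e\in J$ is determined by $A_{<e}$. Given $A_{<e}$, the factor of $e$ has mean $(1+q_ez_uz_v)\exp(-q_ez_uz_v)\le1$. So $\E[\Phi(A,z)\mid S]\le1$ for each fixed $z$. The variational formula for relative entropy now yields
$$I(\sigma;A\mid S)\ge\E\ln\Phi(A,\sigma)=\E|E(T)\cap J|\cdot\ln2-\E\sum_{uv\in J}q_{uv}\sigma_u\sigma_v.$$
Given $(A,S)$, the product $\sigma_u\sigma_v$ has mean zero unless $u$ and $v$ are in the same tree. The last expectation is therefore $O(n\sqrt\tau)=o(\gamma n)$. Since $H(\sigma\mid A,S)=n_0\ln2$ and $|V_0|+|E(T)|=|U|$, we obtain
$$H(\sigma\mid S)\ge\E|U|\cdot\ln2-o(\gamma n).$$

Marton's inequality \cite{marton} states that a law on $\{-1,1\}^j$ with entropy $j\ln2-\Delta$ can be coupled with the uniform law at expected Hamming distance at most $\sqrt{j\Delta/2}$. Apply it for each value of $S$ and average using Cauchy--Schwarz. This couples $\sigma$, at expected distance $o(\gamma n)$, with a vector $z$ that is uniform given $S$. Negating the odd layers of $z$ gives another uniform vector $z'$. Draw the first copy of the experiment conditionally on $(S,z)$, and the second in the same way conditionally on $(S,z')$.
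\end{proof}

When $d$ grows, the layers have very different sizes, and we treat them one at a time.

\begin{proof}[Proof of Lemma \ref{lem:flip} for $d\to\infty$]
Let $Z=(N_0,\dots,N_\ell)$, which is a function of $A$. Fix $0\le t<\ell$ and let $Y=(x_0,\dots,x_t)$. Summing the entropies of coordinates gives
$$H(Z)=O(n\ln d)=o(nd),\qquad H(Y)=O(m_t\ln d)=o(m_{t+1}).$$
Define $p_e',q_e$ as in Lemma \ref{lem:info}. Let $P,P',Q$ be the symmetric matrices with entries $p_e,p_e',q_e$ and zero diagonal. Each of their rows has expected sum at most $d$, and $P,P'$ are functions of $A$.

Fix a sign $s$ and abbreviate $\chi=\chi_t^s$ and $y=y_t^s$. Write $g\approx h$ if $\E\|g-h\|_1=o(m_{t+1})$. We claim that
\begin{equation}\label{eq:chain}
Q\chi\overset{(a)}\approx P'\chi\overset{(b)}\approx P\chi\overset{(c)}\approx Py\overset{(d)}\approx\gamma PN_t\overset{(b)}\approx\gamma P'N_t\overset{(e)}\approx\gamma XN_t\overset{(f)}\approx\gamma N_{t+1}.
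\end{equation}
\begin{itemize}
\item[(a)] Let $J$ be the set of pairs meeting $V_t$. It is determined by $Y$, so $\E\sum_Jq_e=\E\sum_JX_e\le dn_t$. By \eqref{eq:y}, $\E\sum_Jp_e'\le2m_{t+1}$. Lemma \ref{lem:info} gives $\E\sum_J|q_e-p_e'|=o(m_{t+1})$.
\item[(b)] Lemma \ref{lem:info}, with $Z$ as the added information, gives $\E\sum_e|p_e'-p_e|=o(nd)$. The entries of $\E[\chi\mid A]$ and of $\gamma N_t$ are at most $\gamma d^t$. This proves both steps marked (b), and also $\E\sum_J|p_e'-p_e|=o(m_{t+1})$.
\item[(c)] The sum $M_u=\sum_v(p_{uv}-X_{uv})$ consists of martingale differences, so $\E M_u^2\le d$. Row $u$ of $P$ has sum at most $d+|M_u|$. By \eqref{eq:y}, $\E\|P(y-\chi)\|_1\le d\cdot o(m_t)+\sqrt d\,m_t$.
\item[(d)] The matrix $B=PX^{(t)}$ has entries at most $\tau d^t$ and expected row sums at most $d^{t+1}$. Given $A$, the coordinate $(Py)(v)$ has mean $\gamma(PN_t)(v)$ and variance at most $\gamma\sum_wB_{vw}^2$, because roots are independent. Its expected deviation is thus at most $(\gamma\tau d^{2t+1})^{1/2}$. This is $o(\gamma d^{t+1})$, since $\tau=o(\gamma)$.
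\item[(e)] Since $Z$ determines $N_t$, the sum $\sum_u(p_{uv}'-X_{uv})N_t(u)$ consists of martingale differences. Its second moment is at most $d^{2t+1}$.
\item[(f)] The entry $(XN_t-N_{t+1})(v)$ counts walks of length $t+1$ to $v$ that backtrack only at the last step. There are at most $d^t$ of them.
\end{itemize}
We also have $X\chi\approx\chi_{t+1}^s$, because the neighbors in $X$ of a vertex of $V_t$ are its children and at most one parent. Finally, $q_e^2\le\tau q_e+|q_e-p_e|$, so (a) and (b) give $\E\sum_Jq_e^2=o(m_{t+1})$.

Condition on $(Z,Y)$ and reveal $A$ in order. Pairs inside $V_t$ have $X_e=q_e=0$. Apply Lemma \ref{lem:poisson} to the bits $X_{uv}$ with $u\in V_t$ and $v\notin V_t$, using labels $(v,x_t(u))$ and means $\lambda_{(v,s)}=\gamma N_{t+1}(v)$ for all $v\in[n]$. The bits with label $(v,s)$ sum to $(X\chi_t^s)(v)$, and their conditional means sum to $(Q\chi_t^s)(v)$. Put $\pi_{t+1}(v)=\Pi_{(v,+1)}-\Pi_{(v,-1)}$. By \eqref{eq:chain} and the preceding paragraph,
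$$\E\|x_{t+1}-\pi_{t+1}\|_1=o(m_{t+1}).$$
The law of $\pi_{t+1}$ given $(Z,x_0,\dots,x_t)$ depends only on $Z$ and is invariant under negation.

Set $\pi_0=x_0$. Draw each $\pi_{t+1}$ from its conditional law given $(Z,x_0,\dots,x_{t+1})$, using fresh randomness for each $t$. Then $\pi_0,\dots,\pi_t$ are generated from $(Z,x_0,\dots,x_t)$ alone, so $\pi_{t+1}$ is independent of them given $Z$. It follows that $(\pi_t)_{t\le\ell}$ and $((-1)^t\pi_t)_{t\le\ell}$ have the same law. Couple two copies of the experiment so that $\pi_t'=(-1)^t\pi_t$, and use the triangle inequality.
\end{proof}

To finish we need two facts about random regular graphs.

\begin{theorem}[\cite{mw,mww}]\label{thm:count}
Let $3\le d\le n^{o(1)}$ and fix $g$. Then $\lg|G_{n,d}|=(1-o(1))\frac{dn}2\lg n$, and a $1-o(1)$ fraction of the graphs in $G_{n,d}$ have at most $n^{o(1)}$ cycles of length at most $g$.
\end{theorem}

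\begin{proof}[Proof of Theorem \ref{thm:spec}]
Suppose that for some $\delta>0$ and infinitely many $n$ the size is at most $(d-1-\eps^2d^2/4-4\delta d)\frac n2\lg n$. This quantity is then nonnegative, so $\eps<1$ and $k:=1+\eps^2d^2/4+\delta d$ lies in $[2+\delta d,d]$. Choose $\ell$ such that
$$\frac{\ell}{\ell+1}\,\delta^{1/(2\ell)}>\sqrt{1-\delta}.$$
Every bad vertex is within distance $\ell$ of a cycle of length at most $2\ell+1$. By Theorem \ref{thm:count}, almost all graphs are treelike, and some one string is a correct sketch for a treelike family $\F$ with $\lg|\F|\ge(k+2\delta d)\frac n2\lg n$.

For $G,G'\in\F$ and every $x$ we have $(1-\eps)x^TL_{G'}x\le(1+\eps)x^TL_Gx$, that is,
$$(1+\eps)\,x^TA_Gx-(1-\eps)\,x^TA_{G'}x\le2\eps d\|x\|^2.$$
For additive error the same inequality holds with both coefficients replaced by $1$. In either case, taking expectations under Lemma \ref{lem:ab} gives
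$$\eps d\ge(2-o(1))\frac{\ell}{\ell+1}\,\delta^{1/(2\ell)}\sqrt{k-1}.$$
But $\eps d=2\sqrt{k-1-\delta d}\le2\sqrt{(1-\delta)(k-1)}$, which contradicts the choice of $\ell$.

For the last assertion, let $d$ be an even integer nearest to $2/\eps^2$. Then $\eps\ge2/d$, and
$$d-\frac{\eps^2d^2}4=\frac1{\eps^2}-\frac{\eps^2}4\Big(d-\frac2{\eps^2}\Big)^2\ge\frac1{\eps^2}-1.\qedhere$$
\end{proof}

The bound is attained by storing some of the edges and replacing the rest by a complete graph. The case in which nothing is stored was already noted in \cite{ckst}.

\begin{theorem}\label{thm:upper}
Fix $d\ge3$, an integer $2\le k\le d$, and $\eps,\eta\in(0,1)$, and let $n$ be even. There is a scheme of size $(d-k+o(1))\frac n2\lg n$ that has additive error $2\sqrt{k-1}+\eta$ on almost all of $G_{n,d}$. It gives almost all of these graphs an $\eps$-spectral sketch if $\eps>2\sqrt{k-1}/(d-2\sqrt{d-1})$. If $\eps>2\sqrt{d-1}/d$, a single function is an $\eps$-spectral sketch of almost all of $G_{n,d}$.
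\end{theorem}
\begin{proof}
By Friedman's theorem \cite{friedman}, the nontrivial adjacency eigenvalues of a random $k$-regular graph have absolute value at most $2\sqrt{k-1}+o(1)$ with probability $1-o(1)$. (For $k=2$ this is trivial.) For $k<d$, a random $d$-regular graph is contiguous to the union of independent random $k$-regular and $(d-k)$-regular graphs conditioned on being edge-disjoint, an event of probability $\Omega(1)$ \cite[Section 4]{wormald}. So almost every $G$ splits into a $(d-k)$-regular graph $G_1$ and a $k$-regular graph that obeys Friedman's bound.

Store $G_1$, using $(d-k)\frac n2\lg n+O(n)$ bits. Let $\bar x$ be the projection of $x$ orthogonal to $\one$, and answer $f(x)=x^TL_{G_1}x+k\|\bar x\|^2$. The error is at most $(2\sqrt{k-1}+o(1))\|\bar x\|^2$. By Friedman's theorem for $G$ itself, $x^TL_Gx$ lies in the range $(d\pm(2\sqrt{d-1}+o(1)))\|\bar x\|^2$. This proves the first two claims. For the third, take $f(x)=(1-\eps^2)d\|\bar x\|^2$.
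\end{proof}

\begin{remark}
For $\eps=c/\sqrt d$ with $0<c<2$, we may take $k=(c^2/4-o_d(1))d$. Theorems \ref{thm:spec} and \ref{thm:upper} then both give size $\big(\frac{c^2}2(1-\frac{c^2}4)+o_d(1)\big)\,n\lg n/\eps^2$. The maximum is at $c=\sqrt2$, where the constant is $1/2$ and the sketch stores half of the edges.
\end{remark}

\section{Lower Bound for Cut Sketches}
Assume now that $\eps\le1/4$ and $\Lambda:=\ln(n\eps^2)\to\infty$. The argument also gives a spectral bound in this wider range, so we treat both cases together. Set
$$(p,\rho^2)=\Big(1,\frac{2\ee^2\eps^2}\pi\Big)\ \text{ for cuts},\qquad(p,\rho^2)=(2,\ee\,\eps^2)\ \text{ for spectral sketches}.$$
In both cases $\rho^2<0.3$. Fix $\delta\in(0,1/4)$ and let
$$D=\lceil\Lambda/\eps^2\rceil,\qquad b=\lfloor n\eps^2/\Lambda^2\rfloor,\qquad r=\lfloor2(1-3\delta)\Lambda/\rho^2\rfloor,\qquad N=n-bD,\qquad m=Nr.$$
Then $N=(1-o(1))n$, $r\to\infty$ and $r\le D$.

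Our graphs are bipartite, with $N$ left vertices and $D$ groups of $b$ right vertices. A graph is {\em admissible} if each left vertex has exactly one neighbor in each group. Each right vertex $v$ carries a label $s_v\in\{-1,1\}^r$, which is the same for all graphs. For admissible $G$, let $\Theta_G\in\R^{N\times r}$ be the matrix whose $j$th row is the average label of the neighbors of $j$. Norms of matrices in this section are entrywise.

\begin{lemma}[Diameter of a Sketch]\label{lem:diam}
If admissible graphs $G$ and $G'$ have a common $\eps$-cut sketch ($p=1$) or a common $\eps$-spectral sketch ($p=2$), then $\|\Theta_G-\Theta_{G'}\|_p\le2\eps m^{1/p}$.
\end{lemma}
\begin{proof}
Let $u,u'$ be the $i$th columns of the two matrices. Take $y\in\{-1,1\}^N$ if $p=1$, and any $y\in\R^N$ with $\|y\|_2^2=N$ if $p=2$. The query $x$ that equals $y$ on the left and $s_v(i)$ at each right vertex $v$ has $x^TL_Gx=2D(N-\langle y,u\rangle)$. The queries for $y$ and $-y$ give
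\begin{align*}
(1-\eps)(N-\langle y,u'\rangle)&\le(1+\eps)(N-\langle y,u\rangle),\\
(1-\eps)(N+\langle y,u\rangle)&\le(1+\eps)(N+\langle y,u'\rangle).
\end{align*}
Adding these yields $\langle y,u-u'\rangle\le2\eps N$. Maximizing over $y$ gives $\|u-u'\|_p\le2\eps N^{1/p}$. Now sum the $p$th powers over the $r$ columns.
\end{proof}

\begin{lemma}[Encoding a Gaussian]\label{lem:encode}
Let $\theta\in\R^{N\times r}$ have independent Gaussian entries with mean zero and variance $\rho^2$. There are labels $s_v$ and a randomized map from $\theta$ to admissible graphs $G$ such that $\E\|\Theta_G-\tanh\theta\|_2^2=o(\eps^2m)$, where $\tanh$ acts entrywise.
\end{lemma}
\begin{proof}
Choose the labels independently and uniformly. It suffices to prove the bound on average over this choice. Since $\eps^2r=\Theta(\Lambda)$, we need expected squared error $o(\Lambda)$ in each row.

Consider a left vertex whose row of $\theta$ is $t\in\R^r$. Call $t$ {\em short} if $\|t\|_2^2/2\le(1-2\delta)\Lambda$. This has probability $1-o(1)$ by Chebyshev's inequality. If $t$ is not short, join the vertex to the first vertex of every group. The expected squared error given $t$ is then at most $r/D+\|t\|_2^2$. Since $\E\|t\|_2^4=O(\Lambda^2)$, this case contributes $o(\Lambda)$ by Cauchy--Schwarz.

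Now fix a short $t$. Let $\mu_t$ be the product law on $\{-1,1\}^r$ with mean $\tanh t$. Its density with respect to the uniform law is
$$w(s)=\prod_i\frac{\exp(t_is(i))}{\cosh t_i}.$$
Under $\mu_t$, the variable $\ln w$ has mean $\sum_i(t_i\tanh t_i-\ln\cosh t_i)\le\|t\|_2^2/2$ and variance at most $\|t\|_2^2\le2\Lambda$. Put $K=\exp((1-\delta)\Lambda)$. By Chebyshev's inequality, $\mu_t(w\le K)\ge1/2$ for large $n$.

In each group, scan the vertices in order and accept $v$ with probability $\one[w(s_v)\le K]\,w(s_v)/K$. Join the left vertex to the first accepted vertex, or to the first vertex of the group if none is accepted. Averaged over its label, each vertex is accepted with probability between $1/(2K)$ and $1/K$. So the scan fails with probability at most $\exp(-b/(2K))=o(1)$.

If the scan succeeds, the chosen label has law $\mu_t$ conditioned on $w\le K$. If it fails, the label has the uniform law conditioned on rejection. Both conditioning events have probability at least $1/2$, and both unconditioned laws have covariance at most the identity. By Cauchy--Schwarz in each direction, such conditioning moves the mean by at most $\sqrt2$ in Euclidean norm. The mean of the chosen label is therefore within $\sqrt2+o(1)\|t\|_2=o(\sqrt\Lambda)$ of $\tanh t$.

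The labels chosen in the $D$ groups are independent, and each has squared norm $r$. So their average has expected squared distance at most $r/D+o(\Lambda)=o(\Lambda)$ from $\tanh t$.
\end{proof}

\begin{theorem}\label{thm:cut}
Let $\omega(n^{-1/2})\le\eps\le1/4$. Every $\eps$-cut sketching scheme for simple unweighted bipartite graphs on $n$ vertices has size at least
$$(1-o(1))\Big(\frac\pi{2\ee^2\eps^2}-2\Big)\,n\lg(n\eps^2).$$
For $\eps$-spectral sketching schemes, the constant $\pi/(2\ee^2)$ can be replaced by $1/\ee$.
\end{theorem}
\begin{proof}
Draw $\theta$ and $G$ as in Lemma \ref{lem:encode}. By the Markov and Chebyshev inequalities, and $\|\cdot\|_1\le\sqrt m\,\|\cdot\|_2$, there is $\eta=o(1)$ such that the event
$$\mathcal E:\qquad\|\Theta_G-\tanh\theta\|_p\le\eta\eps m^{1/p}\quad\text{and}\quad\big|\|\theta\|_2^2-\rho^2m\big|\le\eta\rho^2m$$
has probability at least $1/2$. We bound the probability that $\mathcal E$ occurs and $G$ receives a given sketch $f$.

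Let $C\subseteq\R^m$ be the union of the closed $\ell_p$ balls of radius $\eta\eps m^{1/p}$ around the matrices $\Theta_{G'}$, over all admissible $G'$ that receive $f$. By Lemma \ref{lem:diam}, $C$ has diameter at most $2R$, where $R=(1+\eta)\eps m^{1/p}$. Hence $(C-C)/2$ lies in the $\ell_p$ ball of radius $R$. By the Brunn--Minkowski inequality, the volume of $C$ is at most that of $(C-C)/2$, and so at most that of this ball. The ball has volume at most $(2\ee R/m)^m$ if $p=1$, and at most $(2\pi\ee R^2/m)^{m/2}$ if $p=2$. With our choice of $\rho$, both cases give
$$\mathrm{vol}(C)\le(2\pi\rho^2)^{m/2}\exp(o(m)).$$

Wherever the second condition in $\mathcal E$ holds, the density of $\tanh\theta$ is
$$(2\pi\rho^2)^{-m/2}\exp\Big(-\frac{\|\theta\|_2^2}{2\rho^2}\Big)\prod_{j,i}\cosh^2\theta_{ji}\le(2\pi\rho^2)^{-m/2}\exp\Big(-\big(\tfrac12-\rho^2-o(1)\big)m\Big),$$
because $\cosh^2u\le\exp(u^2)$. If $\mathcal E$ occurs and $G$ receives $f$, then $\tanh\theta\in C$. This therefore has probability at most $\exp(-(\frac12-\rho^2-o(1))m)$.

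Since $\Pr[\mathcal E]\ge1/2$, the natural logarithm of the number of distinct sketches is at least
$$\Big(\frac12-\rho^2-o(1)\Big)Nr=(1-3\delta-o(1))\Big(\frac1{\rho^2}-2\Big)\,n\ln(n\eps^2).$$
As $\delta$ can be arbitrarily small, the theorem follows on dividing by $\ln2$.
\end{proof}

\begin{remark}
Both lower bounds are proved against a distribution on graphs. By fixing the random bits, they extend to randomized schemes that output a correct sketch with probability at least $2/3$.
\end{remark}

\end{document}
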